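# An Exact Theorem of the Alternative for Analytic Quasimonotone Equilibrium Problems on Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium problems in the sense of Blum and Oettli on a polyhedron $K\subset\mathbb R^n$. The bifunction $f$ is convex in its second argument, and it is real analytic and quasimonotone on the whole space, or on a suitable open cylinder around $K$. We prove that exactly one of two things happens: the problem has a solution, or some recession direction $u$ of $K$ satisfies $f(y,y+u)<0$ for every $y\in K$. No coercivity or constraint qualification is assumed, and the solution set may be unbounded. In particular, every feasible complementarity problem on a polyhedral cone whose map is analytic and quasimonotone on $\mathbb R^n$ is solvable. For polynomial maps that are monotone on $\mathbb R^n$, with rational data, we show that existence can be decided, and a point within $\varepsilon$ of an exact solution computed, in time polynomial in the input size, the degree and $\log(1/\varepsilon)$.

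**Keywords:** Equilibrium Problems, Theorems of the Alternative, Complementarity Problems, Polynomial Time.

## 1 Introduction

We are concerned with the *Equilibrium Problem* of [4]:

$$\text{EP: Find } x\in K \text{ such that } f(x,y)\ge 0 \text{ for all } y\in K. \tag{1}$$

Our setting is the following.

1. $K\subset\mathbb R^n$ is a nonempty polyhedron with recession cone $K_\infty$, and $K_\infty^+:=\{p:\langle p,u\rangle\ge0 \text{ for all } u\in K_\infty\}$.
2. $\Omega$ is an open convex set containing $K+\operatorname{span}K_\infty$, for instance $\Omega=\mathbb R^n$.
3. $f:\Omega\times\Omega\to\mathbb R$ satisfies:

   P1: $f(x,x)=0$ for all $x\in\Omega$,

   P2: $f(x,\cdot)$ is convex for all $x\in\Omega$,

   H1: $f$ is real analytic,

   H2: $f$ is *quasimonotone*, that is, $f(x,y)>0$ implies $f(y,x)\le0$.

Property H2 is weaker than pseudomonotonicity (property P4 of [12]), in which the premise is $f(x,y)\ge0$. That in turn is weaker than monotonicity, $f(x,y)+f(y,x)\le0$. Four particular cases are of special interest.

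a) *Convex minimization.* Take $f(x,y)=h(y)-h(x)$, with $h$ convex and analytic.

b) *Saddle points.* Take $f(x,y)=h(y_1,x_2)-h(x_1,y_2)$ on a product of two polyhedra, with $h$ convex-concave and analytic.

c) *Variational inequalities.* Take $f(x,y)=\langle F(x),y-x\rangle$, where $F:\Omega\to\mathbb R^n$ is analytic and quasimonotone, meaning that $\langle F(x),y-x\rangle>0$ implies $\langle F(y),y-x\rangle\ge0$. We denote this problem by VIP$(K)$.

d) *Complementarity problems.* If $K$ is a cone, VIP$(K)$ asks for $x\in K$ with $F(x)\in K^+$ and $\langle F(x),x\rangle=0$. The problem is *feasible* if the first two conditions can be met.

Iusem and Sosa [12] sought conditions that are both necessary and sufficient for existence on unbounded sets. For pseudomonotone problems they obtained one, called P5, which quantifies over unbounded sequences in $K$ (see also [11]). Their criterion in terms of directions reads as follows in finite dimensions.

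**Theorem 1.1** ([12], Corollary 3.13). *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $f$ be continuous and pseudomonotone on $K\times K$ and satisfy P1 and P2 there. If no nonzero $u\in K_\infty$ satisfies*

$$f(y,y+u)\le0\quad\text{for all }y\in K, \tag{2}$$

*then EP has a solution.*

For pseudomonotone variational inequalities, this hypothesis characterizes the problems whose solution set is nonempty *and bounded* ([7]; [12], Theorem 4.5). When a nonzero direction satisfies (2), the theorem gives no information.

Complementarity theory has the same gap. Cottle [6] proved that a feasible affine monotone problem is solvable, and Gowda [9] extended this to affine pseudomonotone maps. For nonlinear maps, Moré [15] and Karamardian [13] assume *strict* feasibility. Megiddo [14] showed that strictness cannot simply be dropped, by giving a feasible problem without solutions whose map is quadratic and monotone on the orthant.

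We close this gap in the setting above. Theorem 3.3 states that EP has no solution if and only if some $u\in K_\infty$ satisfies (2) *with strict inequality everywhere*, and that feasibility is equivalent to solvability. Megiddo's example is possible only because his map is not monotone on the whole plane. In case (a) with $\Omega=\mathbb R^n$, the alternative can be derived from Rockafellar's attainment theorem ([17], Theorem 27.3) and his notion of faithful convexity [18]. For nonlinear problems without a potential it appears to be new, even under monotonicity.

For monotone polynomial maps the alternative becomes effective. Belousov and Klatte [3] give an attainment theorem for convex polynomial programs. Recently Slot, Steurer and Wiedmer [20] proved a singly exponential bound on minimizers of convex polynomials over polyhedra, and deduced that such programs can be solved approximately in polynomial time. For variational inequalities, the polynomial time methods of [2, 8, 16] work on a bounded set and return a point with small gap. Theorem 4.5 treats all polynomial maps monotone on $\mathbb R^n$ and all polyhedra. It decides existence exactly and approximates a solution in distance.

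Section 2 collects the facts about recession directions that do not depend on analyticity. Section 3 proves the alternative and gives examples showing the role of its hypotheses. Section 4 contains the applications.

## 2 Equilibrium problems and recession directions

Let $F(x)$ be the gradient of $f(x,\cdot)$ at $x$, and write

$$F_u(y):=\langle F(y),u\rangle .$$

The map $F$ is analytic on $\Omega$. By P1 and P2,

$$f(x,y)\ge\langle F(x),y-x\rangle. \tag{3}$$

We call $u\in K_\infty$ a *strict direction* for $K$ if $F_u(y)<0$ for all $y\in K$.

**Lemma 2.1** *The map $F$ is quasimonotone on $\Omega$, and EP and VIP$(K)$ have the same solutions. A vector $u\in K_\infty$ is a strict direction if and only if $f(y,y+u)<0$ for all $y\in K$.*

**Proof:** Quasimonotonicity follows from (3) and H2. Both problems say that $x$ minimizes the differentiable convex function $f(x,\cdot)$ on $K$.

If $f(y,y+u)<0$, then $F_u(y)<0$ by (3). Conversely, let $u$ be a strict direction and $y\in K$. By (3), $f(y+2u,y)>0$, so $f(y,y+2u)\le0$. The convex function $t\mapsto f(y,y+tu)$ is thus negative for small $t>0$ and nonpositive at $t=2$. Hence it is negative at $t=1$. □

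From now on we work with $F$. The next lemma is the known fact that a continuous quasimonotone map is pseudomonotone away from its zeros.

**Lemma 2.2** *Let $x,y\in\Omega$ and $F(x)\neq0$.*

i) *If $\langle F(x),y-x\rangle\ge0$, then $\langle F(y),y-x\rangle\ge0$.*

ii) *If $\langle F(y),x-y\rangle>0$, then $\langle F(x),x-y\rangle>0$.*

**Proof:** For (i), apply quasimonotonicity to $x$ and $y+\varepsilon F(x)$, and let $\varepsilon\downarrow0$. Item (ii) is the contrapositive of (i). □

Let $C\subset\Omega$ be closed and convex, and suppose that $F$ has no zero on $C$ or is monotone. Then $x\in C$ solves VIP$(C)$ if and only if

$$\langle F(y),x-y\rangle\le0\quad\text{for all }y\in C. \tag{4}$$

This is the convex feasibility problem of [12]. Necessity follows from Lemma 2.2(i) or from monotonicity, and sufficiency is Minty's lemma ([12], Lemma 2.4). Note that if VIP$(K)$ has no solution, then $F$ has no zero on $K$.

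On a polyhedron, the truncation argument behind Theorem 1.1 gives slightly more than a nonzero direction.

**Lemma 2.3** *If VIP$(K)$ has no solution, there exists $u\in K_\infty$ such that $F_u\le0$ on $K$ and $F_u$ is not identically zero on $K$.*

**Proof:** For large $k$, the set $K_k:=\{x\in K:\|x\|\le k\}$ is nonempty and compact, so VIP$(K_k)$ has a solution $x^k$ by the Hartman–Stampacchia theorem. Let $\pi$ be the orthogonal projection onto $\operatorname{span}F(K)$. By (4),

$$\langle F(y),\pi x^k-y\rangle\le0\quad\text{for all }y\in K_k. \tag{5}$$

Since $K$ is a polyhedron, $\pi K$ is closed and its recession cone is $\pi K_\infty$.

If a subsequence of $\{\pi x^k\}$ converged, its limit would be $\pi x$ for some $x\in K$. By (5), $x$ would satisfy (4) on $K$, and so would solve VIP$(K)$. Hence $\|\pi x^k\|\to\infty$, and a subsequence of $\pi x^k/\|\pi x^k\|$ converges to $\pi u$ for some $u\in K_\infty$. By (5), $F_u\le0$ on $K$. Finally, $\pi u\neq0$, so $u$ is not orthogonal to $F(K)$. □

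The last lemma of this section transfers a sign from points of $\Omega$, which may lie outside $K$, to points of $K$.

**Lemma 2.4** *Suppose that $F$ has no zero on $K$. Let $v\in K_\infty$, and let $p_1,\dots,p_m\in\Omega$ satisfy $F_v(p_i)>0$. If $y\in K\cap\operatorname{co}\{p_1,\dots,p_m\}$, then $F_v(y+sv)>0$ for all large $s$.*

**Proof:** Put $x=y+sv\in K$. For large $s$ we have $\langle F(p_i),x-p_i\rangle>0$ for all $i$. By Lemma 2.2(ii), $\langle F(x),x-p_i\rangle>0$ for all $i$. A convex combination of these inequalities gives $\langle F(x),x-y\rangle=sF_v(x)>0$. □

## 3 Existence results

We argue by induction over faces, in the spirit of facial reduction [5]. Three facts are needed, all of them standard for linear programs: the zeros of $F_u$ form a face, a solution on that face yields a solution on $K$, and a strict direction for the face yields one for $K$. For nonlinear $F$, all three will follow from the behaviour of $F$ just outside $K$.

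In the next two lemmas we assume that $F$ has no zero on $K$. We fix $u\in K_\infty$ with $F_u\le0$ on $K$, and we put

$$Z:=\{z\in K:F_u(z)=0\}.$$

**Lemma 3.1** *Let $z\in Z$.*

i) *$F_u(z+tu)=0$ for all $t\in\mathbb R$.*

ii) *If $y\in K\setminus Z$, then $F_u(z-w(y-z))>0$ for all small $w>0$.*

iii) *If $y\in K\setminus Z$, then $\langle F(z+tu),y-z\rangle>0$ for all large $t$.*

**Proof:** For $t>0$, Lemma 2.2(i) gives $F_u(z+tu)\ge0$. The opposite inequality holds because $z+tu\in K$. The whole line $z+\mathbb Ru$ lies in $\Omega$, so (i) follows by analyticity.

Now let $y\in K\setminus Z$, and define

$$\alpha(t):=\langle F(z+tu),y-z\rangle,\qquad T:=\{t\in\mathbb R:\ F(z+tu)\ne0,\ \alpha(t)\le0\}.$$

We claim that $T$ is unbounded below. Since $F_u(y)<0$, we have $\langle F(y),z+tu-y\rangle>0$ for all sufficiently negative $t$. If also $F(z+tu)\neq0$, then Lemma 2.2(ii) and item (i) give

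$$-\alpha(t)=\langle F(z+tu),z+tu-y\rangle>0.$$

The analytic map $t\mapsto F(z+tu)$ is nonzero at $t=0$, so its zeros are isolated. This proves the claim.

Let $p_w:=z-w(y-z)$, with $w>0$ so small that $p_w\in\Omega$. For $t\in T$, item (i) gives

$$\langle F(z+tu),\,p_w-z-tu\rangle=-w\alpha(t)\ge0 .$$

By Lemma 2.2(i),

$$t\,F_u(p_w)\le\langle F(p_w),p_w-z\rangle\quad\text{for all }t\in T. \tag{6}$$

Letting $t\to-\infty$ in $T$, we get $F_u(p_w)\ge0$. The function $w\mapsto F_u(z-w(y-z))$ is analytic on an open interval containing $[-1,0]$, and it is nonzero at $w=-1$. It therefore has no zero for small $w>0$, and (ii) follows.

Finally, fix $w$ with $F_u(p_w)>0$. Then (6) shows that $T$ is bounded above. Since $F(z+tu)\ne0$ for $t\ge0$, we obtain (iii). □

**Lemma 3.2** *$Z$ is a face of $K$, possibly empty. If $Z\neq\emptyset$, then $u\in Z_\infty$.*

**Proof:** Suppose that $y\notin Z$ lies between two points $z,z'\in Z$. Lemma 3.1(ii) gives a point $p$ beyond $z$ and a point $p'$ beyond $z'$, on the same line, with $F_u(p)>0$ and $F_u(p')>0$. By Lemma 2.4, $F_u(y+su)>0$ for large $s$. This is impossible because $y+su\in K$. So $Z$ is convex.

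Suppose that $z\in Z$ lies strictly between $y,y'\in K$, with $y\notin Z$. Lemma 3.1(ii) gives points of $[z,y']\subset K$ at which $F_u>0$, again impossible. So $Z$ is a face. The last assertion follows from Lemma 3.1(i). □

We can now prove the main result.

**Theorem 3.3** *Let $K\subset\mathbb R^n$ be a nonempty polyhedron, let $\Omega$ be an open convex set containing $K+\operatorname{span}K_\infty$, and let $f$ satisfy P1, P2, H1 and H2 on $\Omega$. The following statements are equivalent:*

1. *EP has a solution.*
2. *EP is feasible, that is, $F(x)\in K_\infty^+$ for some $x\in K$.*
3. *There is no $u\in K_\infty$ such that $f(y,y+u)<0$ for all $y\in K$.*

**Proof:** By Lemma 2.1 we may replace EP by VIP$(K)$, and statement 3 says that $K$ has no strict direction.

**(1 ⇒ 2)** If $x$ is a solution and $u\in K_\infty$, taking $y=x+u$ gives $F_u(x)\ge0$.

**(2 ⇒ 3)** At a feasible point $x$ we have $F_u(x)\ge0$ for all $u\in K_\infty$.

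**(3 ⇒ 1)** We prove, by induction on $\dim K$, that if VIP$(K)$ has no solution then $K$ has a strict direction. The case $\dim K=0$ is vacuous.

Assume that VIP$(K)$ has no solution, so that $F$ has no zero on $K$. Take $u$ from Lemma 2.3 and define $Z$ as above. If $Z=\emptyset$, then $u$ is a strict direction. Otherwise $Z$ is a proper face of $K$, by Lemma 3.2. It is thus a polyhedron of smaller dimension, and $Z+\operatorname{span}Z_\infty\subset\Omega$. Write

$$K=\operatorname{co}\{g_1,\dots,g_k\}+\operatorname{cone}\{e_1,\dots,e_l\}.$$

*Step 1: VIP$(Z)$ has no solution.* Suppose that $z$ is one. Since $F_u=0$ on $Z$, every point $z+tu$ with $t\ge0$ satisfies (4) on $Z$, and so solves VIP$(Z)$. By Lemma 3.1(i), this means that

$$\langle F(z+tu),y-z\rangle\ge0 \tag{7}$$

for all $y\in Z$. By Lemma 3.1(iii), each $y\in K\setminus Z$ also satisfies (7) once $t$ is large.

Choose $t\geq0$ such that (7) holds at the finitely many points $g_j$ and $z+e_j$. For every $y\in K$, the vector $y-z$ is a nonnegative combination of the vectors $g_j-z$ and $e_j$. So (7) holds on all of $K$. Since $F_u(z+tu)=0$, the point $z+tu$ solves VIP$(K)$, a contradiction.

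By the induction hypothesis, there is $v\in Z_\infty$ with $F_v<0$ on $Z$.

*Step 2: $F_{v+\rho u}\le0$ on $K$ for some $\rho\ge0$.* Fix $z_0\in Z$. Let $y_1,\dots,y_m$ be those of the points $g_j$ and $z_0+e_j$ that are not in $Z$. If $z_0+e_j\in Z$, then $e_j\in Z_\infty$, because $Z$ is a face. It follows that every $y\in K$ can be written as

$$y=z+\sum_{i=1}^m c_i(y_i-z_0),\qquad z\in Z,\quad c_i\ge0. \tag{8}$$

Indeed, $z$ is obtained from a representation of $y$ by replacing each $g_j\notin Z$ with $z_0$ and deleting each $e_j\notin Z_\infty$.

By Lemma 3.1(ii), there are $w_i>0$ such that the points $p_i:=z_0-w_i(y_i-z_0)$ lie in $\Omega$ and satisfy $F_u(p_i)>0$. Choose $\rho\ge0$ so large that $v':=v+\rho u$ satisfies $F_{v'}(p_i)>0$ for all $i$. Note that $v'\in Z_\infty\subset K_\infty$.

Suppose that $F_{v'}(y)>0$ for some $y\in K$. Write $y$ as in (8) and put $\beta_i=c_i/w_i$. Then

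$$z':=\frac{y+\sum_i\beta_ip_i}{1+\sum_i\beta_i}=\frac{z+\left(\sum_i\beta_i\right)z_0}{1+\sum_i\beta_i}\in Z .$$

Lemma 2.4, applied to the points $y,p_1,\dots,p_m$, gives $F_{v'}(z'+sv')>0$ for large $s$. But $z'+sv'\in Z$, and on $Z$ we have $F_{v'}=F_v<0$. This contradiction completes Step 2.

Finally, $F_{v'+u}=F_v<0$ on $Z$, and $F_{v'+u}\le F_u<0$ on $K\setminus Z$. So $v'+u$ is a strict direction for $K$. □

The following four variational inequalities show what happens when the hypotheses are relaxed. Each is feasible and has no solution. In the first three, $K=[0,2]\times[0,\infty)$ with coordinates $(w,t)$, and a point is feasible when the second component of $F$ is nonnegative. At every feasible point, $w<2$ and the first component of $F$ is negative, so no feasible point is a solution.

- *An arbitrary neighbourhood of $K$ is not enough.* The map $F(w,t)=(2(t+1)w-1,\,-w^2)$, a variant of the one in [14], is monotone on $\{t>-1\}$. The feasible points are those with $w=0$.

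- *$\Omega$ must be open.* The analytic map $F(w,t)=(-e^{-t},\,-we^{-t})$ is monotone on $\{w\ge0\}$, which contains $K+\operatorname{span}K_\infty$. The feasible points are again those with $w=0$.

- *$C^\infty$ cannot replace analyticity.* Let $\theta\ge0$ be convex, of class $C^\infty$, and zero exactly on $(-\infty,0]$. Let $F$ be the gradient of the convex function $\theta(w+e^{-t}-1)-w$. The feasible points are those with $w+e^{-t}\le1$.

- *Polyhedrality cannot be dropped.* Let $B=\{x\in\mathbb R^2:x_1^2+(x_2-1)^2\le1\}$ and $K=B\times[0,\infty)$. The map $F(x,t)=(1,t,-x_2)$ is affine and monotone. The feasible points are those with $x=0$, and $0$ never minimizes $x_1+tx_2$ on $B$.

## 4 Applications

Our first application is a nonlinear version of Cottle's theorem and of Farkas' lemma. It is Theorem 3.3 in case (d) of Section 1.

**Corollary 4.1** *Let $F:\mathbb R^n\to\mathbb R^n$ be analytic and quasimonotone, and let $K$ be a polyhedral cone. The complementarity problem is solvable if and only if it is feasible. If it is infeasible, there is $u\in K$ with $\langle F(y),u\rangle<0$ for all $y\in K$.*

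In case (b), let $h$ be analytic and convex-concave on the whole space. Then $h$ has a saddle point on a product $C_1\times C_2$ of polyhedra if and only if $\nabla_1h\in(C_1)_\infty^+$ and $-\nabla_2h\in(C_2)_\infty^+$ at some point of $C_1\times C_2$. For the Lagrangian of a linear program, this is the strong duality theorem.

The range of a maximal monotone operator in $\mathbb R^n$ is in general convex only up to its relative boundary. In our setting it is exactly convex.

**Corollary 4.2** *Let $F:\mathbb R^n\to\mathbb R^n$ be analytic and monotone, and let $K$ be a nonempty polyhedron. The set of $c\in\mathbb R^n$ for which the variational inequality of $F-c$ on $K$ is solvable equals $F(K)-K_\infty^+$, and it is convex.*

**Proof:** The formula is statement 2 of Theorem 3.3. By statement 3, the set is also the intersection, over $u\in K_\infty$, of the sets $\{c:\langle c,u\rangle\le F_u(y)\text{ for some }y\in K\}$. Each of these is a half-space (open or closed) or the whole space. □

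We turn to polynomial problems. From now on:

- $F:\mathbb R^n\to\mathbb R^n$ is a polynomial map with rational coefficients and degree at most $d$, where $d\ge1$.
- $F$ is monotone on $\mathbb R^n$, that is, $D(x,y):=\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$.
- $K=\{x:Ax\ge b\}$ is nonempty, with $A$ and $b$ rational.

By Lemma 2.1 and (3), this covers every polynomial bifunction with rational coefficients that satisfies P1 and P2 and is monotone on $\mathbb R^n$. Monotonicity is a promise about the input, since testing it is NP-hard [1].

Let $L$ be $n+d$ plus the binary length of $A$, $b$ and the list of monomials of $F$. We call a quantity *moderate* if its norm is at most $2^{p(L)}$, for a polynomial $p$ that does not depend on the instance. Besides polynomial time linear programming, we use two known results.

**F1** (Hoffman's bound [10]; for the constant see [19], Chapter 10). Consider a consistent system of linear equations and inequalities, with rational coefficient matrix of binary length $\sigma$ and arbitrary real right-hand side. The distance from any point to the solution set is at most $2^{\operatorname{poly}(\sigma)}$ times the largest violation at that point.

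**F2** (ellipsoid method [2]; see also [16] and [8], Theorem 2.7). Given $F$ as above, a nonempty rational polytope $C$ and a rational $\eta\in(0,1)$, one can compute a rational $\tilde x\in C$ with $\langle F(\tilde x),\tilde x-y\rangle\le\eta$ for all $y\in C$. The time is polynomial in $L$, the length of $C$ and $\log(1/\eta)$. (If $C$ is not full-dimensional, one works in its affine hull.)

Let $E(x)$ be the symmetric part of the Jacobian $F'(x)$. It is positive semidefinite. Define

$$Q:=\int_{[0,1]^n}E(a)\,da,\qquad q:=F(0),\qquad M:=F'(0),\qquad N(x):=F(x)-q-Mx,$$

and let $\Pi$ be the orthogonal projection onto $(\ker Q)^\perp$. The matrices $Q$ and $\Pi$ are rational and computable in polynomial time.

The next two lemmas are counterparts, for maps without a potential, of the decomposition of a convex polynomial into a linear part and a coercive part in [20].

**Lemma 4.3** *For all $x$, we have $N(x)=\Pi N(\Pi x)$ and $\langle Mx,x\rangle=\langle M\Pi x,\Pi x\rangle$.*

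**Proof:** Let $u\in\ker Q$. The nonnegative polynomial $\langle E(x)u,u\rangle$ has integral zero over the cube, so it vanishes identically. Hence $F_u$ is constant along $u$, and $E(x)u=0$ for all $x$. The latter says that $F'(x)u=-\nabla F_u(x)$. It follows that

$$F(x+tu)=F(x)-t\nabla F_u(x).$$

Therefore, for all $x,y$ and all real $t$,

$$0\le D(x+tu,y+tu)=D(x,y)-t\langle\nabla F_u(x)-\nabla F_u(y),x-y\rangle .$$

The coefficient of $t$ must vanish, so the Hessian of $F_u$ is zero. Thus $F_u$ is affine, with gradient $M^tu=-Mu$. This gives $\langle N(x),u\rangle=0$ and $N(x+u)=N(x)$, which is the first identity. The second follows from $E(0)u=0$. □

**Lemma 4.4** *For each $R\ge1$ there is $\Gamma\le(2R)^{\operatorname{poly}(L)}$ such that, for all $y$ with $\|y\|_\infty\le R$ and all $h\in\mathbb R^n$,*

$$D(y+h,y)\ge\Gamma^{-1}\min\{\|\Pi h\|^2,\|\Pi h\|^{d+1}\}.$$

**Proof:** By Lemma 4.3, $D(y+h,y)=D(y+\Pi h,y)$. So we assume $h=\Pi h$ and put $x=y+h$.

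Let $\psi$ be a polynomial of degree at most $d$, nonnegative on $[0,1]$, with maximum $\mu$ there. Markov's inequality gives $|\psi'|\le2d^2\mu$ on $[0,1]$. Hence $\psi\ge\mu/2$ on a subinterval of length $1/(4d^2)$, and $\int_0^1\psi\ge\psi(0)/(8d^2)$. Apply this to $\psi(t)=\langle E(a+t(x-a))(x-a),x-a\rangle$, whose integral is $D(x,a)$. For every $a$ we get

$$8d^2D(x,a)\ge\langle E(a)(x-a),x-a\rangle\ge\tfrac12\langle E(a)h,h\rangle-\langle E(a)(y-a),y-a\rangle. \tag{9}$$

We average (9) over $a$ in the cube of side $2R+2$ centered at $y$, and denote averages by a bar. This cube contains $[0,1]^n$, so

$$\overline{\langle E(a)h,h\rangle}\ge(2R+2)^{-n}\langle Qh,h\rangle .$$

Since $\bar a=y$, we also have

$$\overline{D(x,a)}=D(x,y)+\big\langle F(y)-\overline{F(a)},h\big\rangle-\overline{\langle F(a),y-a\rangle}.$$

On the cube, $F$ and $E$ are bounded by $(2R)^{\operatorname{poly}(L)}$. The nonzero eigenvalues of $Q$ are moderate, and their product is, up to sign, a nonzero coefficient of the characteristic polynomial of $Q$. Hence their inverses are moderate too. Altogether there is $\Gamma_1$, with $1\le\Gamma_1\le(2R)^{\operatorname{poly}(L)}$, such that

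$$D(y+h,y)\ge\Gamma_1^{-1}\|h\|^2-\Gamma_1(1+\|h\|).$$

In particular, $D(y+h,y)\ge\|h\|^2/(2\Gamma_1)$ whenever $\|h\|\ge\tau:=4\Gamma_1^2$.

It remains to treat $h=\delta e$ with $\|e\|=1$ and $0<\delta<\tau$. The polynomial $\varphi(t)=\langle F(y+te)-F(y),e\rangle$ has degree at most $d$ and is nondecreasing, with $\varphi(0)=0$ and $\varphi(\tau)\ge1$. Chebyshev's bound on the growth of a polynomial outside an interval gives

$$1\le\varphi(\tau)\le(4\tau/\delta)^d\max_{[0,\delta]}|\varphi|=(4\tau/\delta)^d\varphi(\delta).$$

Hence $D(y+h,y)=\delta\varphi(\delta)\ge(4\tau)^{-d}\delta^{d+1}$. We may take $\Gamma=(4\tau)^d$. □

**Theorem 4.5** *Let $F$ be a polynomial map with rational coefficients that is monotone on $\mathbb R^n$, and let $K=\{x:Ax\ge b\}$ be a nonempty rational polyhedron.*

1. *VIP$(K)$ has a solution if and only if the following linear system in $(y,\lambda)$ is consistent:*
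$$Ay\ge b,\qquad\lambda\ge0,\qquad(I-\Pi)(q+My-A^t\lambda)=0. \tag{10}$$
2. *In that case, the solution set is a polyhedron containing a point of norm at most $2^{\operatorname{poly}(L)}$.*
3. *There is an algorithm which, given $\varepsilon=2^{-k}$ with $k\ge1$, runs in time polynomial in $L$ and $k$. If there is no solution, it returns a rational strict direction. Otherwise it returns a rational point of $K$ within distance $\varepsilon$ of an exact solution.*

**Proof:**

**1.** By Lemma 4.3, the equation in (10) says that $F(y)-A^t\lambda$ lies in the range of $\Pi$. A solution $y$ of VIP$(K)$ satisfies $F(y)=A^t\lambda$ for some $\lambda\ge0$, so (10) is consistent.

Conversely, let $(y,\lambda)$ solve (10). By F1 we may take it moderate. Then $r:=F(y)-A^t\lambda$ is moderate and $r=\Pi r$. Suppose that $u$ is a strict direction. Then $D(y+tu,y)\le-tF_u(y)$ for all $t\ge0$, and Lemma 4.4 forces $\Pi u=0$. But then $F_u(y)=\langle\lambda,Au\rangle\ge0$, a contradiction. By Theorem 3.3, there is a solution.

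**2.** Let $\bar x$ be a solution and $w:=\Pi\bar x$. With $y,\lambda,r$ as above,

$$D(\bar x,y)\le\langle F(y),y-\bar x\rangle\le\langle\lambda,Ay-b\rangle+\|r\|\,\|\Pi(\bar x-y)\|.$$

By Lemma 4.4, $w$ is moderate. Any other solution $x$ has $D(x,\bar x)=0$, so $\Pi x=w$ by the same lemma.

Put $\kappa(w):=\langle Mw+N(w),w\rangle$. If $\Pi x=w$, then Lemma 4.3 gives

$$F(x)=q+Mx+N(w),\qquad\langle F(x),x\rangle=\langle q,x\rangle+\kappa(w).$$

By linear programming duality, $x$ solves VIP$(K)$ if and only if there is $\nu$ with

$$\begin{gathered}Ax\ge b,\qquad\nu\ge0,\qquad\Pi x=w,\\ A^t\nu-Mx=q+N(w),\qquad\langle b,\nu\rangle-\langle q,x\rangle\ge\kappa(w).\end{gathered} \tag{11}$$

This is a consistent linear system in $(x,\nu)$, so the solution set of VIP$(K)$ is a polyhedron. The coefficient matrix of (11) is rational of polynomial length, and the right-hand side is moderate. Applying F1 at the origin gives a moderate solution.

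**3.** We test (10) by linear programming. If it is inconsistent, Farkas' lemma yields, in polynomial time, rational vectors $u\in\ker Q$ and $\nu\ge0$ with

$$Au\ge0,\qquad M^tu=-A^t\nu,\qquad\langle q,u\rangle<\langle b,\nu\rangle.$$

For $y\in K$ we then have $F_u(y)=\langle q,u\rangle-\langle\nu,Ay\rangle<0$. So $u$ is a strict direction.

If (10) is consistent, item 2 provides an integer $R=2^{\operatorname{poly}(L)}$, known in advance, such that some solution $\bar x$ lies in $(-R,R)^n$. Let $C:=K\cap[-R,R]^n$.

Every solution $x$ of VIP$(C)$ solves VIP$(K)$. Indeed, by (4) the whole segment $[\bar x,x]$ consists of solutions of VIP$(C)$. Its points in the open cube solve VIP$(K)$, and $x$ is a limit of such points.

Compute $\tilde x\in C$ by F2. Then $D(\tilde x,\bar x)\le\eta$. If $\Gamma\eta<1$, Lemma 4.4 gives

$$\|\Pi\tilde x-w\|\le\delta:=(\Gamma\eta)^{1/(d+1)}.$$

Now write the system (11) for $C$ in place of $K$. By duality, there is $\nu$ such that $(\tilde x,\nu)$ satisfies this system with $\Pi\tilde x$ in place of $w$, up to an error $\eta\le\delta$ in the last inequality. The maps $N$ and $\kappa$ have moderate Lipschitz constants on the ball of radius $\sqrt nR$. So $(\tilde x,\nu)$ violates the true system by at most a moderate multiple of $\delta$.

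By F1, $\tilde x$ is within $\Gamma'\delta$ of a solution, for a moderate $\Gamma'\ge1$. Both $\Gamma$ and $\Gamma'$ can be replaced by powers of two that depend only on $L$. We take $\eta=\Gamma^{-1}(\varepsilon/\Gamma')^{d+1}$, for which $\log(1/\eta)$ is polynomial in $L$ and $k$. □

Monotonicity on $K$ alone does not suffice for item 2. Consider the Karush–Kuhn–Tucker map of the constraints $x_1\ge2$, $x_{i+1}\ge x_i^2$ $(1\le i<m)$, with zero objective. It is quadratic and monotone on $K=\mathbb R^m\times\mathbb R^m_+$. The problem is solvable, but every solution has $x_m\ge2^{2^{m-1}}$.

Nor does item 3 extend to all quasimonotone polynomial maps, unless P = NP. For $a\in\mathbb Z^n$, the map

$$F(x)=\Big(\langle a,x\rangle^2+\sum_{i=1}^n(x_i^2-1)^2,\ 0,\dots,0\Big)$$

is quasimonotone on $\mathbb R^n$, and VIP$(\mathbb R^n)$ is solvable exactly when $\langle a,x\rangle=0$ for some $x\in\{-1,1\}^n$. This is the partition problem. We do not know the complexity of the intermediate, pseudomonotone case.
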